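# Distributed Multi-User Secret Sharing with Perfect Secrecy and Asymptotically Optimal Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dealer delivers independent secrets to $m$ users through $n$ storage nodes and may choose which nodes each user reads. At most $M=\binom{n}{\lfloor n/2\rfloor}$ users can be served. Soleymani and Mahdavifar minimized storage and communication simultaneously when $m$ is a binomial coefficient of $n$ and secrecy is weak. They left the minimum storage overhead under perfect secrecy open. We show that, for $m\ge n^3$ and large $\Delta=\log_2(M/m)$, this minimum is
$$1+\Delta^{-1}+2\Delta^{-3/2}+O(\Delta^{-7/4})$$
over every finite field. More precisely, for $h\ge2$ and $n$ above an explicit threshold $h+O(\sqrt h)$, we determine the largest number of users served with overhead at most $1+1/h$, up to a factor polylogarithmic in $h$. For $m$ superpolynomial in $n$, we prove that perfect secrecy is compatible with overhead $1+o(1)$ and asymptotically minimum communication if and only if $m=o(M)$. We also find the exact exponent of the number of users when $h$ and the download per user are linear in $n$. Under weak secrecy, exact joint optimality is extended to all $2\le m\le M$ and all fields with at least three elements.

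**Index Terms:** Secret sharing, distributed storage, perfect secrecy, Sperner families.

## I. Introduction

In the secret sharing schemes of Shamir [1] and Blakley [2], the dealer hands shares directly to the participants. In a storage network, the dealer writes to servers, and each server is read by many users. Soleymani and Mahdavifar [3] formalized this situation, with a separate secret for each user.

Their main theorem [3, Thm. 12] gives a protocol for $\binom nk$ users that stores one symbol per secret and has minimum communication. It protects each secret individually, but it can reveal combinations of secrets. Their protocol that reveals nothing about the other secrets stores $k$ symbols per secret. In this paper we determine asymptotically how much storage the stronger guarantee requires.

### A. System Model

We use the model of [3]. The secrets $s_1,\dots,s_m$ are independent and uniform in $\mathbb F_q$.

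**Definition 1.** A *distributed secret sharing protocol* (DSSP) specifies access sets $A_1,\dots,A_m\subseteq[n]$, a possibly randomized encoder that writes $w_i$ symbols of $\mathbb F_q$ to node $i$, and a decoder for each user. User $j$ recovers $s_j$ without error from a fixed set of $c_j$ symbols stored in the nodes of $A_j$.

Write $\mathbf y_T$ for the entire content of the nodes in $T$. The DSSP is *weakly secure* if $\mathbf y_{A_j}$ is independent of $s_l$ whenever $l\neq j$. It is *perfectly secure* if, for every $j$, $\mathbf y_{A_j}$ is independent of the vector $(s_l)_{l\ne j}$.

The *storage overhead* and the *communication complexity* are
$$\mathrm{SO}=\frac1m\sum_{i=1}^n w_i\ge 1,\qquad C=\sum_{j=1}^m c_j .$$

Under either secrecy condition the access sets form a Sperner family, meaning that none contains another. Hence $m\le M(n):=\binom n{\lfloor n/2\rfloor}$ by Sperner's theorem [9]. For $m\ge2$, the minimum communication complexity $C^*(n,m)$ under either condition equals the minimum of $\sum_j|A_j|$ over Sperner families of $m$ subsets of $[n]$ [3, Lemma 3]. If $k$ is the least integer with $\binom nk\ge m$, then by [10] or [3, Sec. III],
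$$(k-1)m\le C^*(n,m)\le km. \tag{1}$$

Logarithms are binary, $H_2$ is the binary entropy function, and $w(T)=\sum_{i\in T}w_i$. The constants $\beta_1,\dots,\beta_4$ and $K$ are positive and absolute.

### B. Main Results

For $h\ge1$ define
$$F(h)=h+2\sum_{i\ge1}\bigl(h^{2^{-i}}-1\bigr)=h+2h^{1/2}+2h^{1/4}+O(h^{1/8}).$$
Let $\mu(x)=2^x/\sqrt{x+1}$ for $x\ge0$, and $\mu(x)=1$ for $x<0$. At nonnegative integers, $\mu$ is within a factor two of $M$.

Let $m^*(n,h)$ be the largest number of users of a perfectly secure DSSP with $n$ nodes and $\mathrm{SO}\le1+1/h$. Our main result, Theorem 8, states that over every field, for $h\ge2$ and $n\ge F(h)+\log h$,
$$\beta_1\,\frac{h^2}{(\log h)^{3}}\;\le\;\frac{m^*(n,h)}{\mu(n-F(h))}\;\le\;\beta_2\,h^2(\log h)^{15}. \tag{2}$$
Roughly, overhead $1+1/h$ costs $F(h)$ nodes. The upper bound covers nonlinear protocols. In the protocols giving the lower bound, each user adds up one symbol from each of its nodes. Corollary 9 inverts (2) and gives the minimum overhead stated in the abstract. This answers asymptotically the question left open in [3, Sec. I-A].

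Theorem 11 is a perfect-secrecy counterpart of the main theorem of [3]. For superpolynomial $m$, one can have $\mathrm{SO}\to1$ and $C/C^*\to1$ exactly when $m=o(M(n))$. A limit is unavoidable here, because perfect secrecy forces $\mathrm{SO}>1$ when $m>n$ [3, App. B]. Theorem 12 gives the trade-off between storage and communication for exponentially many users. Theorem 13 removes the restriction on $m$ from the weak-secrecy theorem of [3] and weakens its field condition to $q\ge3$.

For comparison, take $m=\binom nk$ with $k\sim pn$ and $0<p<1/2$. The perfectly secure protocol of [3] has overhead $k$. Every perfectly secure protocol with the same access sets has overhead at least $1/(1-p)-o(1)$ (Remark 1). The true minimum is
$$1+\frac{1+o(1)}{(1-H_2(p))\,n}.$$

### C. Related Works

For a *prescribed* access structure with nodes of equal size, Khalesi, Mirmohseni and Maddah-Ali [4] found the capacity region under weak secrecy. Wu, Liu and Kang [5] found it under perfect secrecy, and theirs is the closest work to ours. Their converse is Lemma 1 below, and their codes use generic linear decoders over fields with $q>m$. These results decide whether a given system is feasible. They do not optimize over access structures and node sizes, and they do not limit downloads. To our knowledge, that optimization has not been solved before under perfect secrecy.

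Chigullapally et al. [6] study weak secrecy with several secrets per user. De Prisco, De Santis and Palmieri [7], [8] give faster storage-optimal protocols for threshold and graph-based structures, together with bounds for the latter. Our reuse of keys develops the shared random seed of [3, Sec. IV].

## II. Maximum Number of Users for a Given Storage Overhead

This section proves the upper bound in (2). We use the following facts, verified in the Appendix. The function $\mu$ is nondecreasing. For $d\ge0$ and integers $N\ge0$,
$$\mu(x+d)\le2^d\mu(x)\quad(x\in\mathbb R),\qquad \mu(x+d)\ge2^{d/4}\mu(x)\quad(x\ge0), \tag{3}$$
$$\tfrac12\mu(N)\le M(N)\le\mu(N),\qquad M(N+1)\le 2M(N), \tag{4}$$
$$\mu(N-x)\le\sqrt{x+1}\;2^{-x}\mu(N)\quad(0\le x\le N). \tag{5}$$
For $g,\gamma\ge1$,
$$1\le F'(g)\le3,\qquad g\le F(g)\le\min\{3g,\;g+4\sqrt g\}, \tag{6}$$
$$F(g)=g+\sqrt g+F(\sqrt g)-2, \tag{7}$$
$$F(g)\le g(1+1/\gamma)+F(\gamma),\qquad F(g)\le g+F(2\sqrt g). \tag{8}$$

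**Definition 2.** Let $\mathcal A$ be a family of subsets of a finite set $V$, and let $w:V\to\mathbb R_{\ge0}$. The triple $(V,w,\mathcal A)$ is *admissible* if
$$|\mathcal S|\le w\Bigl(\bigcup\mathcal S\setminus B\Bigr)\qquad\text{for all }B\in\mathcal A\text{ and }\mathcal S\subseteq\mathcal A\setminus\{B\}. \tag{9}$$

Taking $|\mathcal S|=1$ shows that such an $\mathcal A$ is a Sperner family.

**Lemma 1** ([5]). *The nodes, node sizes and access sets of a perfectly secure DSSP form an admissible triple.*

*Proof.* Let $\mathbf s_{\mathcal S}$ be the secrets of the users in $\mathcal S$, and put $T=\bigcup\mathcal S$. Secrecy and correctness give
$$|\mathcal S|\log q=H(\mathbf s_{\mathcal S}\mid\mathbf y_B)\le H(\mathbf y_T\mid \mathbf y_B)\le w(T\setminus B)\log q.\qquad\blacksquare$$

In particular, $w(B)\le w([n])-m+1$ for every access set $B$. Hence, if $h\ge2$, $\mathrm{SO}\le1+1/h$ and $m\ge h^2$, then
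$$w(B)\le\frac mh+1\le\frac m{h-1}. \tag{10}$$

**Remark 1.** If the access sets are all the $k$-subsets of $[n]$, averaging $w(B)\le w([n])-m+1$ over $B$ gives $\mathrm{SO}\ge(1-\frac1m)\frac n{n-k}$.

We first give a crude bound for Sperner families whose members all have small weight.

**Lemma 2.** *Let $|V|=n$, let $u:V\to[0,1]$, and suppose $U=u(V)\ge1$. If $\mathcal A$ is a Sperner family on $V$ with $u(A)\le2$ for all $A\in\mathcal A$, then $|\mathcal A|\le\beta_3\,\mu(n-0.9U)$.*

*Proof.* Let $Q$ consist of the $\lfloor n/U\rfloor$ lightest elements, so that $u(Q)\le1$. Put $z=1/U$. Convexity of $t\mapsto\log(1+z^t)$ gives $1+z^t\le2^{1-t}(1+z)^t$ on $[0,1]$. Therefore the number of sets $T\subseteq V\setminus Q$ with $u(T)\le2$ is at most
$$z^{-2}\prod_{i\in V\setminus Q}(1+z^{u_i})\le eU^2\,2^{\,n-|Q|-U+1}.$$
The members of $\mathcal A$ with a given trace $T$ on $V\setminus Q$ induce a Sperner family on $Q$. There are at most $\mu(|Q|)\le2^{|Q|}\sqrt{U/n}$ of them. Using $1\le U\le n$ and then (3), we obtain
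$$|\mathcal A|\le2eU^{5/2}\mu(n-U)\le2eU^{5/2}2^{-U/40}\mu(n-0.9U).$$
The coefficient on the right is bounded. $\blacksquare$

The next lemma is the main step. It passes to the users of one heavily loaded node. After that node is deleted, their access sets are much lighter, so they form a smaller instance of the same problem.

**Lemma 3.** *Let $P(g)=\beta_4\,g^2(\log 2g)^{15}$, where $\beta_4=\max\{2^{480},2\beta_3\}$. If $(V,w,\mathcal A)$ is admissible, $g\ge1$, and $w(A)\le|\mathcal A|/g$ for all $A\in\mathcal A$, then*
$$|\mathcal A|\le P(g)\,\mu(|V|-F(g)).$$

*Proof.* We use induction on $n=|V|$, for all $g$ simultaneously. Put $m=|\mathcal A|$ and $\rho=m/g$. The claim is trivial for $m\le1$, which covers $n=0$. If $g\le400$, then $F(g)\le480$, and the claim follows from $m\le\mu(n)$ and (3). So assume $m\ge2$ and $g>400$.

Every $\mathcal S\subseteq\mathcal A$ satisfies $|\mathcal S|\le w(\bigcup\mathcal S)$. For $\mathcal S\ne\mathcal A$ this is immediate from (9). For $\mathcal S=\mathcal A$, apply (9) to $\mathcal A\setminus\{B\}$ and add $w(B)\ge1$, which also follows from (9).

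By the max-flow min-cut theorem, each $A\in\mathcal A$ can therefore spread one unit of load over its elements so that node $i$ receives a total load $\ell_i\le w_i$. Let $x$ be a node with the largest load, and call this load $\ell$. Then $x$ lies in at least $\ell$ members of $\mathcal A$, and $0<\ell\le w_x\le\rho$.

*Case 1: $\ell\le3\rho/4$.* Apply Lemma 2 with $u_i=4\ell_i/(3\rho)$. Here $u(A)\le4/3$ and $U=4g/3$, so $m\le\beta_3\mu(n-1.2g)$. This suffices, since $F(g)\le1.2g$ by (6).

*Case 2: $\ell>3\rho/4$.* With the convention $\ell/0=\infty$, define
$$\gamma=\min\Bigl\{\frac{\ell}{\rho-\ell},\,2\sqrt g\Bigr\}\ge3,\qquad V'=\{i\in V:w_i\le\ell/\gamma\},$$
$$\mathcal A'=\{A\setminus\{x\}:x\in A\in\mathcal A\},\qquad m'=|\mathcal A'|\ge\ell .$$
Every $A'\in\mathcal A'$ satisfies
$$w(A')\le\rho-\ell\le\ell/\gamma\le m'/\gamma. \tag{11}$$
Thus $A'\subseteq V'$, while $x\notin V'$. Deleting a common element does not change the set differences in (9), so $(V',w,\mathcal A')$ is admissible. Moreover,
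$$m=g\rho\le\tfrac43\,g\,m'. \tag{12}$$

Let $\lambda\ell$ be the total load on $V'$. No load exceeds $\ell$, so $n-|V'|\ge m/\ell-\lambda$. If $\gamma=\ell/(\rho-\ell)$, then $m/\ell=g(1+1/\gamma)$. Otherwise $\gamma=2\sqrt g$ and $m/\ell\ge g$. In both cases (8) gives $m/\ell+F(\gamma)\ge F(g)$, and hence
$$|V'|-F(\gamma)-\lambda\le n-F(g). \tag{13}$$

Suppose first that $\lambda\le6$. By (11), the induction hypothesis applies to $\mathcal A'$ with parameter $\gamma$. Together with (12), (13) and (3), it yields
$$m\le\tfrac43\,g\cdot64\,P(2\sqrt g)\,\mu(n-F(g)).$$
For $g>400$ we have $\log(4\sqrt g)\le\frac23\log 2g$. The coefficient of $\mu$ is therefore at most $\frac{1024}3(\frac23)^{15}P(g)<P(g)$.

Suppose now that $\lambda>6$. Apply Lemma 2 to $\mathcal A'$ on $V'$ with $u_i=\gamma\ell_i/\ell\le1$. By (11) we have $u(A')\le1$, and $U=\lambda\gamma$. Since $\gamma\ge3$,
$$0.9U-\lambda\ge\lambda\gamma/2\ge3\gamma\ge F(\gamma).$$
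Thus (13) gives $m'\le\beta_3\mu(n-F(g))$, and (12) completes the proof. $\blacksquare$

**Theorem 4.** *For every field, every $n$ and every $h\ge2$,*
$$m^*(n,h)\le\beta_2\,h^2(\log h)^{15}\mu(n-F(h)).$$

*Proof.* For $m<h^2$ the bound holds because $\mu\ge1$. Otherwise, Lemma 1 and (10) allow us to apply Lemma 3 with $g=h-1$. Now use $F(h-1)\ge F(h)-3$ and (3). $\blacksquare$

## III. Perfectly Secure DSSPs with Nearly Optimal Storage Overhead

Call a linear DSSP *additive* if each user downloads one symbol from each node of its access set and outputs their sum. All protocols in this section are additive and work over every field. Discarding users preserves perfect secrecy, since their secrets can be treated as randomness of the dealer.

### A. Adding a Layer of Nodes

**Lemma 5.** *Suppose a perfectly secure additive DSSP serves $b$ users with $N$ nodes and $W$ stored symbols. For all positive integers $a$ and $m\le ab$, there is a perfectly secure additive DSSP serving $m$ users with $N+a$ nodes and $m+W$ stored symbols. The largest download grows by at most one.*

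*Proof.* Run the given protocol, whose access sets are $B_1,\dots,B_b$, with fresh uniform keys $r_1,\dots,r_b$ as its secrets. Label the new users by distinct pairs $(x,l)\in[a]\times[b]$. User $(x,l)$ has access to $B_l$ and to the $x$-th new node. That node stores
$$z_{x,l}=s_{x,l}-r_l$$
for each of its users. Adding $z_{x,l}$ to the symbols that sum to $r_l$ recovers $s_{x,l}$.

User $(x,l)$ sees $\mathbf y_{B_l}$ and the symbols $z_{x,l'}$. The vector $\mathbf y_{B_l}$ is independent of the vector $\mathbf s$ of new secrets. Given $\mathbf s$ and $\mathbf y_{B_l}$, the keys $r_{l'}$ with $l'\ne l$ are jointly uniform, and hence so are the corresponding $z_{x,l'}$. The remaining symbol $z_{x,l}$ is a function of $s_{x,l}$ and $\mathbf y_{B_l}$. Thus the distribution of the user's view given $\mathbf s$ depends only on $s_{x,l}$. This proves perfect secrecy. $\blacksquare$

**Example 1.** Start with two nodes holding one key each, and take $a=3$. Six users are served with the eight symbols below. Sharing each secret separately on the same access sets takes twelve.

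| Node 1 | Node 2 | Node 3 | Node 4 | Node 5 |
|---|---|---|---|---|
| $r_1$ | $r_2$ | $s_{1,1}-r_1$ | $s_{2,1}-r_1$ | $s_{3,1}-r_1$ |
| | | $s_{1,2}-r_2$ | $s_{2,2}-r_2$ | $s_{3,2}-r_2$ |

### B. DSSP with Bounded Overhead and Half the Maximum Number of Users

To keep the ratio in (2) independent of $n$, the innermost protocol must serve a constant fraction of $M(N)$ users with bounded overhead.

**Lemma 6.** *There is an absolute integer $K\ge4$ such that, whenever $1\le b\le M(N)/2$, some perfectly secure additive DSSP serves $b$ users with $N$ nodes, at most $Kb$ stored symbols, and access sets of size at most $N/2$.*

*Proof.* It suffices to serve, for each $N\ge2$, at least $M(N)/2$ users with $O(M(N))$ symbols and access sets of size $\lfloor N/2\rfloor$. Indeed, the least $N'$ with $M(N')\ge2b$ satisfies $M(N')<4b$ by (4). We can then use only $N'$ nodes and discard surplus users.

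*Access sets.* Put $k=\lfloor N/2\rfloor$ and $D_i=2i^{2/3}$. Let $\mathcal A$ consist of the $k$-subsets $A$ of $[N]$ with
$$\bigl|\,|A\cap[i]|-ik/N\,\bigr|\le D_i\qquad\text{for all }i\in[N]. \tag{14}$$
By Hoeffding's inequality for sampling without replacement [11], a uniform $k$-subset violates the $i$-th condition with probability at most $2e^{-2D_i^2/i}=2e^{-8i^{1/3}}$. These probabilities sum to at most $2\int_0^\infty e^{-8x^{1/3}}dx=3/128$. Hence $|\mathcal A|\ge M(N)/2$.

*Stored symbols.* For $0\le i<N$, choose a coloring $\chi_i$ of the subsets of $[i]$ in which distinct sets of the same color have equal size and Hamming distance greater than $4D_i$. A ball of radius $4D_i$ contains at most $(i+1)^{4D_i}$ sets. A greedy coloring refined by size therefore uses at most $(i+1)^{4D_i+1}$ colors.

For $i\in A\in\mathcal A$, define the label
$$\sigma(A,i)=\bigl(i,\ \chi_{i-1}(A\cap[i-1]),\ A\setminus[i]\bigr).$$
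Node $i$ stores one symbol $y_\sigma$ for each distinct label $\sigma$ with first entry $i$. The color in a label determines the size of its third entry. By (3) and (4), the total number of symbols is at most
$$\sum_{i=1}^N i^{4D_{i-1}+1}M(N-i)\le2M(N)\sum_{i\ge1}i^{8i^{2/3}+1}2^{-i/4}=O(M(N)).$$
The decoding equations are
$$s_A=\sum_{i\in A}y_{\sigma(A,i)},\qquad A\in\mathcal A. \tag{15}$$

*Secrecy.* Fix $B\in\mathcal A$. For $A\ne B$ let $p(A)=\min(A\setminus B)$, and call $y_{\sigma(A,p(A))}$ the pivot of $A$. It is stored outside $B$.

We claim that if the pivot of $A$ occurs in the equation of some $A'\notin\{A,B\}$, then $p(A')<p(A)$. Put $i=p(A)$. Since $i\in A'\setminus B$, we have $p(A')\le i$. Suppose equality holds. Then $A\cap[i-1]$ and $A'\cap[i-1]$ are both subsets of $B\cap[i-1]$. By (14), each omits at most $2D_{i-1}$ of its elements, so their distance is at most $4D_{i-1}$. They have the same color, so they coincide. The rest of the common label now gives $A=A'$, a contradiction.

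Consider a nontrivial linear combination of the forms (15) with $A\ne B$. Choose a participating $A$ with the least $p(A)$. By the claim, its pivot cannot cancel. So these forms remain linearly independent when restricted to the symbols stored outside $B$.

Consequently, if all stored symbols are independent and uniform, then $(s_A)_{A\ne B}$ is uniform given $\mathbf y_B$. Since $s_B$ is a nonzero linear form in $\mathbf y_B$, the entire secret vector is uniform as well. The dealer produces exactly this joint distribution by choosing a uniformly random solution of (15) for the given secrets. $\blacksquare$

### C. Nesting the Layers

We now use layers of about $h+h^{1/2}$ nodes, $h^{1/2}+h^{1/4}$ nodes, and so on.

**Lemma 7.** *Let $h\ge2$ and $n\ge F(h)+\log h$. There is an integer*
$$m_h\ge\beta_1h^2(\log h)^{-3}\mu(n-F(h))$$
*such that any number $m\le m_h$ of users is served by a perfectly secure additive DSSP with $n$ nodes and at most $(1+1/h)m+\log\log h+K$ stored symbols. For $m=m_h$, at most $(1+1/h)m$ symbols suffice.*

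*Proof.* Put $h_i=h^{2^{-i}}$, and let $r\ge0$ be the first index with $h_r<4$. Then $h_r\ge2$, so $r\le\log\log h$. Set
$$a_i=\lceil h_i+h_{i+1}\rceil\quad(0\le i<r),\qquad a_r=4K,\qquad N=n-\sum_{i=0}^ra_i .$$
By (7), $a_i\le F(h_i)-F(h_{i+1})+3$ for $i<r$. Also $\prod_{i<r}h_i=h^2/h_r^2$. Therefore
$$N\ge n-F(h)-3r-4K,\qquad \prod_{i=0}^r a_i\ge h^2. \tag{16}$$

If $N<2$, then $\log h\le n-F(h)<3\log\log h+4K+2$. This bounds both $h$ and $n$ by absolute constants. In this case take $m_h=1$, store the single secret in the clear, and choose $\beta_1$ small enough.

If $N\ge2$, take $m_h=\lfloor M(N)/2\rfloor\prod_ia_i$. By (3), (4) and (16),
$$m_h\ge\tfrac16h^2\mu(N)\ge\tfrac16\,2^{-4K}h^2(\log h)^{-3}\mu(n-F(h)).$$

For $m\le m_h$, put $b_0=m$ and $b_i=\lceil m/(a_0\cdots a_{i-1})\rceil$. Serve $b_{r+1}\le M(N)/2$ users by Lemma 6. Since $b_i\le a_ib_{i+1}$, we can apply Lemma 5 with $a_r,\dots,a_0$ in turn. The result serves $m$ users and stores at most $b_0+\dots+b_r+Kb_{r+1}$ symbols.

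The ceilings contribute at most $r+K$ to this sum, and they contribute nothing when $m=m_h$. Without them the sum is $m\theta_0$, where $\theta_{r+1}=K$ and $\theta_i=1+\theta_{i+1}/a_i$. We have $\theta_r=5/4\le1+1/h_r$. Since $h_i=h_{i+1}^2$, downward induction gives
$$\theta_i\le1+\frac{1+1/h_{i+1}}{h_i+h_{i+1}}=1+\frac1{h_i}.$$
In particular $\theta_0\le1+1/h$. $\blacksquare$

Theorem 4 and Lemma 7 together prove the main result.

**Theorem 8.** *For every finite field, every real $h\ge2$ and every integer $n\ge F(h)+\log h$,*
$$\beta_1\,\frac{h^2}{(\log h)^{3}}\,\mu(n-F(h))\le m^*(n,h)\le\beta_2\,h^2(\log h)^{15}\mu(n-F(h)).$$
*The lower bound is achieved by additive protocols.*

**Corollary 9.** *Let $m\ge n^3$, and suppose $\Delta=\log(M(n)/m)$ exceeds a sufficiently large absolute constant. Over every finite field, the minimum storage overhead of a perfectly secure DSSP with $n$ nodes and $m$ users is $1+1/h^*$, where $F(h^*)=\Delta+O(\log\Delta)$. In particular, it equals*
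$$1+\frac1\Delta+\frac2{\Delta^{3/2}}+O(\Delta^{-7/4}).$$
*The implied constants are absolute.*

*Proof.* Note that $n\ge\Delta+\log m$, so $n$ is large.

For achievability, choose $h$ with $F(h)=\Delta$. Then $h$ is large, $h\le n$, and $n\ge F(h)+\log h$. By (3) and (4), $m\le\mu(n-F(h))\le m_h$. Since $m\ge h^3$, Lemma 7 gives $\mathrm{SO}\le1+1/(h-1)$. Hence $F(h^*)\ge\Delta-3$.

For the converse, suppose $\mathrm{SO}\le1+1/h$ with $h\ge2$. If $F(h)>n$, decrease $h$ until $F(h)=n$. Theorem 4 then gives $m\le\beta_2n^2(\log n)^{15}<n^3$, a contradiction. So $F(h)\le n$, and in particular $h^*$ is finite. Theorem 4, (4) and (5) now give $F(h^*)\le\Delta+O(\log h^*)$. Since $h^*\le F(h^*)$, the error term is $O(\log\Delta)$.

Finally, $F(h)=h+2\sqrt h+O(h^{1/4})$ by (6) and (7). Thus $h^*=\Delta-2\sqrt\Delta+O(\Delta^{1/4})$, which gives the expansion. $\blacksquare$

## IV. Joint Optimality under Perfect Secrecy

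To keep downloads small, we use a few small layers and leave almost all nodes to the innermost protocol.

**Lemma 10.** *Let $j\ge2$ and $1\le d\le j^{j-1}$ be integers, and let $m\le\binom Nd$. There is a perfectly secure additive DSSP with $m$ users and $N+j^2$ nodes that stores at most $(1+3/j)m+j+d$ symbols. Each user downloads at most $d+j$ symbols.*

*Proof.* Give $\lceil m/j^j\rceil$ users distinct $d$-subsets of $[N]$. Split each secret independently into $d$ uniformly random summands, one per node. Each user misses a summand of every other secret, so this protocol is perfectly secure, as in [3, Lemma 2]. It stores at most $m/j+d$ symbols. Now apply Lemma 5 with $a=j$ a total of $j$ times. This adds $\sum_{i=0}^{j-1}\lceil m/j^i\rceil\le(1+2/j)m+j$ symbols. $\blacksquare$

**Theorem 11.** *Let $m=m(n)\le M(n)$ satisfy $\log m/\log n\to\infty$. Over any finite field, there are perfectly secure DSSPs with*
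$$\mathrm{SO}\to1\qquad\text{and}\qquad C/C^*(n,m)\to1$$
*if and only if $m=o(M(n))$.*

*Proof.* Suppose $\mathrm{SO}\to1$. For every fixed $h\ge2$, Theorem 4, (4) and (5) give
$$\limsup_{n\to\infty}\frac m{M(n)}\le2\beta_2h^2(\log h)^{15}\sqrt{F(h)+1}\;2^{-F(h)}.$$
Letting $h\to\infty$ proves necessity.

For sufficiency, let $k$ be as in (1). Since $m\le n^k$, we have $k\to\infty$. It is therefore enough to achieve $\mathrm{SO}\to1$ with downloads of at most $(1+o(1))k$ symbols per user. Passing to subsequences, we may assume $k/n\to p\in[0,1/2]$.

Suppose $p=1/2$. Put $a=\lfloor\log(M(n)/m)\rfloor-1$, which tends to infinity. By (4), $M(n-a)\ge2m$. Serve $\lceil m/a\rceil$ users on $n-a$ nodes by Lemma 6, and add a layer of $a$ nodes by Lemma 5. Then $\mathrm{SO}\le1+K/a+K/m$, and each download is at most $n/2+1=(1+o(1))k$.

Suppose $p<1/2$. Put $j=\lceil\log k\rceil+2$, $N=n-j^2$ and $d=k+\lceil\sqrt k\rceil\le j^{j-1}$. For large $n$, each of the $j^2$ unit decreases of the upper index multiplies $\binom nk$ by at least $1/3$. Each subsequent unit increase of the lower index, up to $d$, multiplies it by at least $1+\varepsilon$, for some $\varepsilon=\varepsilon(p)>0$. Since $j^2=o(\sqrt k)$,
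$$\binom Nd\ge3^{-j^2}(1+\varepsilon)^{\sqrt k}\binom nk\ge m$$
for large $n$. Lemma 10 now gives the required protocols. $\blacksquare$

The next theorem measures the extra communication needed when $\mathrm{SO}-1$ is of order $1/n$.

**Theorem 12.** *Fix $0<\alpha<1$ and $\kappa>0$. Let $m_n$ be the largest number $m$ of users of a perfectly secure DSSP with $n$ nodes, $\mathrm{SO}\le1+1/(\alpha n)$ and $C\le\kappa nm$. Over any finite field,*
$$\lim_{n\to\infty}\frac{\log m_n}n=(1-\alpha)\,H_2\Bigl(\min\Bigl\{\frac12,\frac\kappa{1-\alpha}\Bigr\}\Bigr).$$

*Proof.* For achievability, put
$$j=\lceil\log n\rceil+1,\qquad a=\lceil(1+4/j)\alpha n\rceil,\qquad N=n-a-j^2,$$
$$d=\min\{\lfloor N/2\rfloor,\ \lfloor\kappa n\rfloor-j-1\}.$$
For large $n$, Lemma 10 serves $b=\binom Nd$ users with at most $(1+4/j)b$ symbols. One more layer of $a$ nodes serves $ab$ users within both constraints, and $ab$ has the stated exponent.

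For the converse, put $h=\alpha n$. We may assume $m\ge h^2$. Shrink each access set to the nodes from which its user downloads. This preserves correctness and secrecy. By (10), each access set has weight at most $\rho=m/(h-1)$. Let $p_i$ be the fraction of access sets containing node $i$. Then
$$\sum_ip_i\le\kappa n,\qquad\sum_iw_ip_i\le\rho .$$

The nodes with $p_i>0$ each have weight at most $\rho$, and by correctness their total weight is at least $m$. Those with $p_i>n^{-1/2}$ have total weight at most $\rho\sqrt n$. Hence at least $\lceil h-1-\sqrt n\rceil$ nodes have $p_i\le n^{-1/2}$. Set aside exactly that many of them, leaving $n'=(1-\alpha+o(1))n$ nodes.

The indicator vector of a uniformly chosen access set has entropy $\log m$. Subadditivity of entropy and concavity of $H_2$ give
$$\log m\le\sum_iH_2(p_i)\le nH_2(n^{-1/2})+n'H_2\bigl(\min\{1/2,\kappa n/n'\}\bigr).$$
Divide by $n$ and let $n\to\infty$. $\blacksquare$

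## V. Optimal Weakly Secure DSSP for Any Number of Users

Under weak secrecy, both optima can be attained exactly. The encoder below is the seed construction of [3], with free coefficients as in [4], [6]. The additional observation is that every communication-optimal access structure satisfies the required matching condition.

**Theorem 13.** *For every prime power $q\ge3$ and all $2\le m\le M(n)$, there is a weakly secure DSSP with $\mathrm{SO}=1$ and $C=C^*(n,m)$.*

*Proof.* Choose a Sperner family $A_1,\dots,A_m$ that minimizes $\sum_j|A_j|$, and let $V$ be its union. Every $X\subseteq V$ meets at least $|X|$ members. Otherwise, replace the members meeting $X$ by distinct singletons from $X$. The result is a Sperner family. Its total size is smaller, because the replaced members covered $X$.

By Hall's theorem, there are distinct users $j(i)$, $i\in V$, with $i\in A_{j(i)}$. Form a $V\times V$ matrix whose row $i$ has separate indeterminates in the columns of $A_{j(i)}$ and zeros elsewhere. Its determinant is multilinear and contains the diagonal monomial. Since $|\mathbb F_q\setminus\{0\}|\ge2$, some assignment of nonzero values yields an invertible matrix $E$.

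Solve $E\,(y_i)_{i\in V}=(s_{j(i)})_{i\in V}$ and store $y_i$ at node $i$. For each remaining user $j$, choose $v\in A_j$ and store $s_j-\sum_{i\in A_j\setminus\{v\}}y_i$ at node $v$.

The $m$ stored symbols determine all $m$ secrets, so they are independent and uniform. Each $s_j$ is a combination, with nonzero coefficients, of exactly one symbol from each node of $A_j$. Hence $C=C^*(n,m)$. Every other user misses at least one of these symbols, which proves weak secrecy. $\blacksquare$

**Remark 2.** The condition $q\ge3$ cannot be dropped. For $q=2$, $n=4$ and $m=6$, the access sets are the six pairs. Optimality would require six independent uniform stored bits, with each user reading one bit from each of its two nodes. A secret must be independent of each of these two bits, so it is their sum up to a constant. Complementing all six bits then preserves every secret. This is impossible, because the decoding map must be a bijection.

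## VI. Conclusion and Future Work

When access sets can be designed, perfect secrecy requires about $1/\Delta$ extra symbols per secret, provided $m\ge n^3$ and $\Delta=\log(M(n)/m)$ is large. The same recursion, in which the keys of one layer are the secrets of the next, governs both the construction and the converse.

Several questions remain open. Our absolute constants are very large, and we do not determine the optimal overhead for bounded $\Delta$. Theorem 11 does not cover polynomially many users. The layered protocols use nodes of very different sizes, so the optimum under a balanced storage profile is a separate problem. We also leave open the optimization over access structures for secrecy thresholds between weak and perfect.

## Appendix: Properties of $\mu$ and $F$

For $x>0$, the derivative of $\log\mu(x)$ is $1-\frac1{2(x+1)\ln2}\in[\frac14,1]$. Since $\mu$ is continuous, and constant for $x\le0$, this gives (3).

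Inequalities (4) follow from $M(2j-1)=M(2j)/2$ and the standard estimates
$$\frac{4^j}{2\sqrt j}\le\binom{2j}j\le\frac{4^j}{\sqrt{2j+1}}\qquad(j\ge1),$$
together with Pascal's rule. Inequality (5) follows from $N+1\le(x+1)(N-x+1)$.

We have $F(1)=1$, and termwise differentiation gives
$$1\le F'(g)=1+2\sum_{i\ge1}2^{-i}g^{2^{-i}-1}\le1+\frac2{\sqrt g}.$$
This proves (6). Shifting the index in the series proves (7).

For (8), put $s=\sqrt g$, $G(x)=F(x)-x$ and $z=(s-\gamma)/\sqrt\gamma$. By (7),
$$g(1+1/\gamma)+F(\gamma)-F(g)=z^2+G(\gamma)-G(s)+2 .$$
If $\gamma\ge s$, the right side is positive because $G$ is increasing. If $\gamma<s$, the derivative bound gives $G(s)-G(\gamma)\le2z$, and $z^2-2z+2>0$. Finally, $F'\ge1$ gives $g+F(2s)\ge g+s+F(s)\ge F(g)$.

## References

[1] A. Shamir, "How to share a secret," *Commun. ACM*, vol. 22, no. 11, pp. 612–613, 1979.

[2] G. R. Blakley, "Safeguarding cryptographic keys," in *Proc. National Computer Conference*, vol. 48, 1979, pp. 313–317.

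[3] M. Soleymani and H. Mahdavifar, "Distributed multi-user secret sharing," arXiv:1801.04384.

[4] A. Khalesi, M. Mirmohseni, and M. A. Maddah-Ali, "The capacity region of distributed multi-user secret sharing," *IEEE J. Sel. Areas Inf. Theory*, vol. 2, no. 3, pp. 1057–1071, 2021.

[5] J. Wu, N. Liu, and W. Kang, "The capacity region of distributed multi-user secret sharing under the perfect privacy condition," arXiv:2302.03920.

[6] R. Chigullapally, H. Athi, N. Karamchandani, and V. Lalitha, "On distributed multi-user secret sharing with multiple secrets per user," arXiv:2312.15763.

[7] R. De Prisco, A. De Santis, and F. Palmieri, "Improved protocols for distributed secret sharing," *IEEE Trans. Dependable Secure Comput.*, published online 2022.

[8] R. De Prisco, A. De Santis, and F. Palmieri, "Bounds and protocols for graph-based distributed secret sharing," *IEEE Trans. Dependable Secure Comput.*, doi:10.1109/TDSC.2023.3261239.

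[9] E. Sperner, "Ein Satz über Untermengen einer endlichen Menge," *Math. Z.*, vol. 27, pp. 544–548, 1928.

[10] D. J. Kleitman and E. C. Milner, "On the average size of the sets in a Sperner family," *Discrete Math.*, vol. 6, pp. 141–147, 1973.

[11] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.
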